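# Sharp and Robust Quantum Communication Advantage in Deep Distributed Inference and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilboa, Michaeli, Soudry and McClean studied circuits of dimension $N$ and depth $L$ whose layers alternate between two devices. At polylogarithmic depth, they showed that the loss and its gradient can be estimated with $\mathrm{polylog}(N)$ qubits of communication, whereas $\Omega(\sqrt N)$ classical bits are needed. We determine the classical cost, including its leading constant. Let $\log_2N\le L\le N^{0.01}$ and $\kappa=\log_2(L/\log_2N)$. Inference costs $2NL\kappa\pm O(NL)$ bits, and gradient estimation to small constant accuracy costs $4NL\kappa\pm O(NL)$ bits. Quantized forward and backward passes attain these costs. The lower bounds extend to protocols that freely interleave bits and qubits. In particular, inference needs either $\Omega(L\log N)$ qubits, which is the cost of a fully quantum protocol, or a constant fraction of the bits needed with no qubits at all.

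## 1 Introduction

When the layers of a model are placed on different devices, activations must cross the network at every layer, and training sends a second stream of vectors in the opposite direction. A quantum network can carry an $N$-dimensional activation in $\log N$ qubits. Gilboa, Michaeli, Soudry and McClean [1] used this to obtain an exponential communication advantage. Their main theorem concerns unitary models of polylogarithmic depth with polynomially many parameters. It states that inference and gradient estimation to constant accuracy take $\mathrm{polylog}(N)$ qubits but $\Omega(\sqrt N)$ bits.

That lower bound is smaller than a single activation vector. It leaves open whether a classical protocol could avoid sending the activations, or dispense with the backward pass. It also says nothing about a network that has both a classical link and a quantum link too small to run the quantum protocol.

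We answer these questions for deep circuits. Logarithms are to base two, and $\kappa=\log(L/\log N)$. For $\log N\le L\le N^{0.01}$, our results are as follows (Theorem 1).

- Classical inference costs $2NL\kappa\pm O(NL)$ bits. A forward pass has $2L$ messages, so the optimal number of bits per amplitude is $\kappa$, up to an additive constant.
- Classical gradient estimation to small constant accuracy costs $4NL\kappa\pm O(NL)$ bits. The cost of the backward pass is therefore unavoidable.
- Allowing $Q$ qubits, at any points of the protocol, reduces these lower bounds by at most the cost of $21Q/\log N$ layers. When $L/\log N\to\infty$, a budget of $o(L\log N)$ qubits does not even change the leading constant.

## 2 Preliminaries

### 2.1 Pipelining with quantized activations

Rounding activations to low precision is a standard way to reduce communication in pipelined training [2]. Rounding errors accumulate with depth, so deeper models call for more precision. Galvão and Hardy [3] found a related effect for a qubit passed once along a chain. In our setting each player holds half of all the layers and may send arbitrary functions of them jointly. A lower bound therefore cannot treat the layers independently.

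### 2.2 Communication complexity

A *$(C,Q)$-protocol* exchanges at most $C$ bits and $Q$ qubits, in any order and over any number of rounds. The players have shared randomness and arbitrary local quantum operations, which depend measurably on their inputs. The randomness and the bits sent so far determine the sender and type of the next message. There is no prior entanglement, although a Bell pair can be shared at the cost of one qubit. Protocols must succeed with probability $2/3$ on every input. Randomized classical communication is the case $Q=0$.

The lower bound of [1] comes from Raz's problem [4]. For deciding the outcome of a single quantum message of dimension $N$, Klartag and Regev [5] proved an $\Omega(N^{1/3})$ bound, and Wang [6] recently obtained the tight $\Theta(\sqrt N)$. Bounds of $\Omega(N)$ are known for sampling [7] and search [8] problems. For decision problems, lifting Forrelation-type functions separates polylogarithmic quantum cost from classical cost $N^{1-o(1)}$ on $N$-bit inputs [9, 10]. Interleaved products have been studied in finite groups [11, 12], and for four unitaries in [13]. We know of no published lower bound for the problems of [1] that is superlinear in $N$ at polylogarithmic depth.

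Two works are closest to our results on mixed protocols. Wu, Yang and Yao [14] treat functions composed with inner product, for a deterministic classical phase followed by a quantum phase. They ask about randomized and alternating protocols. Arunachalam and Girish [15] show that reducing entanglement polynomially can increase communication exponentially. In our setting, a constant-factor reduction in the number of qubits already restores the classical cost up to a constant.

## 3 Distributed learning with limited quantum resources

We use the model of [1], with Hilbert space dimension $N$ as in their lower bound. Their condition on derivatives is stated here as a condition on generators. Throughout, $N$ is a sufficiently large power of two, and implied constants are absolute.

**Definition 1.** Alice holds a unit vector $\psi\in\mathbb C^N$ and unitaries $A_1,\dots,A_L$. Bob holds unitaries $B_1,\dots,B_L$. The output and loss are
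$$\varphi=A_LB_L\cdots A_1B_1\psi,\qquad \mathcal L=\langle\varphi,Z_0\varphi\rangle,$$
where $Z_0$ is Pauli $Z$ on the first qubit. Each unitary $U$ has $P\ge2$ parameters. Its owner knows the generators $U^\dagger\partial_iU$, which are anti-Hermitian, have two eigenvalues, and have norm at most one.

**Problem 1 (Distributed Inference).** Both players estimate $\mathcal L$ to additive error $\varepsilon$.

**Problem 2 (Distributed Gradient Estimation).** Each player estimates the derivatives of $\mathcal L$ with respect to all of that player's parameters, to error $\varepsilon$ in $\ell_\infty$.

### 3.1 Communication complexity of inference and gradient estimation

The upper bound applies Raz's random codebook [4] at every layer. Since $Z_0$ is traceless, isotropic noise moves the loss by only about $N^{-1/2}$. The signal can thus be allowed to decay by a small power of $N$, which explains the $\log N$ inside $\kappa$.

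**Lemma 1.** *Let $\log N\le L\le N^{0.01}$, $P\le2^{N^{0.1}}$ and $\varepsilon\ge N^{-1/4}$. Problem 1 can be solved with $2NL\kappa+O(NL)$ bits, and Problem 2 with $4NL\kappa+O(NL)$ bits.*

Proof: Appendix B.1.

The lower bounds pass through a problem with independent random inputs.

**Problem 3 (Minor Correlation of order $m\in\{1,2\}$).** Put $n=N-3-2m$ and $t=L-1$. Alice receives $a_1,\dots,a_t$ and Bob receives $b_1,\dots,b_t$, all independent and Haar distributed in $U(n)$. Let $G$ be the upper left $m\times m$ block of $W=b_ta_t\cdots b_1a_1$. Alice must output a sign $s$ with $|\mathbb E[s\det G]|\ge n^{-3}$.

**Lemma 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $L\ge2$.*

*i) A $(C,Q)$-protocol for Problem 1 or 2 with $\varepsilon\le1/2$ gives one for Problem 3 with $m=1$.*

*ii) A $(C,Q)$-protocol for Problem 2 with $\varepsilon\le\varepsilon_0$ gives one for Problem 3 with $m=2$.*

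Proof: Appendix B.2.

**Lemma 3.** *Let $L\le N^{0.01}$, and consider any $(C,Q)$-protocol for Problem 3.*

*i) If $L\ge\log N$, then $C\ge2mN(L-21Q/\log N)\kappa-O(NL)$.*

*ii) If $L\ge200$ and $Q\le\frac1{50}L\log N$, then $C=\Omega(LN^{1-40/L})$.*

Proof: Appendices B.3–B.5.

The idea is as follows. After fixing a transcript, we identify at each layer a small subspace on which Bob may have exposed his matrix. We multiply the amplitude outside that subspace by a complex variable $z$, so that the correlation becomes a polynomial in $z$. For $|z|<1$ this polynomial is small unless Alice has spent many bits keeping the state in the exposed subspaces. For $|z|=n^{0.15}$ it is at most $O(8^Q)$. Hadamard's three-circles theorem combines these estimates at $z=1$.

Together, the lemmas give our main result.

**Theorem 1.** *Let $\log N\le L\le N^{0.01}$, $2\le P\le2^{N^{0.1}}$ and $\varepsilon\ge N^{-1/4}$. Set $m=1$ for Problem 1 with $\varepsilon\le1/2$, and $m=2$ for Problem 2 with $\varepsilon\le\varepsilon_0$.*

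*i) The randomized classical communication complexity is*
$$2mNL\log\frac L{\log N}\pm O(NL).$$

*ii) Every $(C,Q)$-protocol satisfies*
$$C\ge2mN\Big(L-\frac{21Q}{\log N}\Big)\log\frac L{\log N}-O(NL).$$

*iii) Every $(C,Q)$-protocol has $Q>\frac1{50}L\log N$ or $C=\Omega(NL(1+\kappa))$.*

*Proof.* Lemmas 2 and 3(i) give (ii), which with Lemma 1 gives (i). Part (iii) follows from (ii) when $\kappa$ exceeds a large constant. Otherwise it follows from Lemma 3(ii), since $N^{-40/L}\ge2^{-40}$. ∎

At constant accuracy, inference can be performed with $O(L\log N)$ qubits [1, Lemma 1]. Both alternatives in (iii) are therefore tight for inference, up to constants. For example, at depth $L=\log^2N$, inference takes $(2+o(1))N\log^2N\log\log N$ bits or $O(\log^3N)$ qubits, and $o(\log^3N)$ qubits save only a vanishing fraction of the bits.

Lemmas 2 and 3(ii) also improve the $\Omega(\sqrt N)$ bound for both problems at every depth $200\le L<\log N$.

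## 4 Discussion

For the deep models of [1], quantized backpropagation is asymptotically optimal among all classical protocols. It remains so in the presence of a quantum link that carries $o(L\log N)$ qubits.

The results are worst-case and asymptotic, and the numerical exponents have not been optimized. The codebooks of Lemma 1 are not computationally efficient. We do not determine the leading constant when $L=O(\log N)$, and we give no improvement for $L<200$. The best constant in place of $21$ and the exact quantum cost of gradient estimation remain open.

## A Notation and standard facts

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Projectors are orthogonal, and $K$ denotes absolute constants.

For $m\in\{1,2\}$, let $V=\Lambda^m\mathbb C^n\subseteq(\mathbb C^n)^{\otimes m}$ and $\rho(X)=X^{\otimes m}|_V$. The map $\rho$ is multiplicative and takes projectors to projectors. The norm $\|\rho(X)\|$ is the product of the $m$ largest singular values of $X$. For the unit vector $\mathbf e=e_1\wedge\dots\wedge e_m$, we have $\det G=\langle\mathbf e,\rho(W)\mathbf e\rangle$.

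A *Gaussian matrix* $X$ is $n\times n$, with independent centered complex Gaussian entries of variance $1/n$. For the first two facts below, see [16].

**(F1)** A $1$-Lipschitz function on the unit sphere of $\mathbb R^D$ differs from its mean by more than $x$ with probability at most $2e^{-Dx^2/K}$.

**(F2)** If a seminorm satisfies $\mathcal N(\cdot)\le\sigma\|\cdot\|_F$, then $\|\mathcal N(X)\|_p\le\mathbb E\mathcal N(X)+K\sigma\sqrt{p/n}$ for $p\ge1$. Also, $\mathbb E\|YXY'\|\le K\sqrt{d/n}$ for projectors $Y,Y'$ of rank at most $d$.

**(F3)** For Haar $a\in U(n)$, any seminorm $\mathcal N$ and $p\ge1$, we have $\|\mathcal N(\rho(a))\|_p\le3\|\mathcal N(\rho(X))\|_p$.

This follows by the argument of [17]. In the polar decomposition $X=a|X|$, the factors are independent and $a$ is Haar. By Schur's lemma, $\mathbb E\rho(|X|)=c_mI$. From $\mathbb E\operatorname{tr}|X|^2=n$ and $\mathbb E\operatorname{tr}|X|^4=2n$, Hölder's inequality gives $\mathbb E\operatorname{tr}|X|\ge n/\sqrt2$. Thus $c_1\ge1/\sqrt2$ and $c_2\ge(n^2/2-n)/(n^2-n)\ge1/3$. Now apply Jensen's inequality conditionally on $a$.

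**(F4)** (Minkowski.) For independent $a,b$ and $1\le q\le r$,
$$\big\|\|F\|_{L^q(b)}\big\|_{L^r(a)}\le\big\|\|F\|_{L^r(a)}\big\|_{L^q(b)}.$$

**(F5)** (Three circles.) Suppose a polynomial $c$ has modulus at most $M_1$ on $|z|=\zeta<1$ and at most $M_2$ on $|z|=\zeta'>1$. Then $(1+\gamma)\ln|c(1)|\le\ln M_1+\gamma\ln M_2$, where $\gamma=\ln(1/\zeta)/\ln\zeta'$.

## B Proofs

### B.1 Proof of Lemma 1

*The quantizer.* Put $\omega=N^{-1/(32L)}$, so that $\omega^{4L}=N^{-1/8}$ and $1-\omega^2=\Theta(2^{-\kappa})$. For a unit vector $v$, let $\mathcal R(v)$ be uniform among the unit vectors $u$ with
$$\omega-N^{-2}\le\operatorname{Re}\langle u,v\rangle\le\omega.$$
A coordinate on $S^{2N-1}$ has density at least $\frac12(1-x^2)^{N-3/2}$. This band therefore has measure $\sigma\ge\frac12N^{-2}(1-\omega^2)^N$.

To transmit $\mathcal R(v)$, the sender names the first of $\lceil N/\sigma\rceil$ fresh shared random unit vectors that lies in the band. This costs at most $N\kappa+O(N)$ bits and fails with probability at most $e^{-N}$. In distribution, $\mathcal R$ commutes with every real orthogonal map, and hence with every unitary.

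*Accumulated error.* Let $u=\mathcal R^j(v)$ with $j\le4L$. Fix a vector $y$ with $\|y\|\le1$ and a traceless Hermitian $Y$ with $\|Y\|\le2$. We claim that, with probability $1-e^{-\Omega(N^{0.2})}$,
$$\operatorname{Re}\langle u,y\rangle=\omega^j\operatorname{Re}\langle v,y\rangle\pm O(N^{-0.4}),\qquad\langle u,Yu\rangle=\omega^{2j}\langle v,Yv\rangle\pm O(N^{-0.4}).\tag{1}$$

Write the steps as $u_i=\omega_iu_{i-1}+\sqrt{1-\omega_i^2}\,g_i$, where $g_i$ is a uniform unit vector real-orthogonal to $u_{i-1}$. Condition on all the $\omega_i$. Then
$$u=\Big(\prod_i\omega_i\Big)v+\sum_ic_ig_i,\qquad\sum_ic_i^2\le1,\qquad\Big|\prod_i\omega_i-\omega^j\Big|\le j/N^2.$$
Given the past, $\operatorname{Re}\langle g_i,y\rangle$ is centered and subgaussian with variance parameter $O(1/N)$, by (F1). This proves the first estimate.

By symmetry, we can also write $u=cv+\sqrt{1-c^2}\,g$, with $g$ uniform and real-orthogonal to $v$. The first estimate gives $c=\omega^j\pm O(N^{-0.4})$. The variables $\operatorname{Re}\langle g,Yv\rangle$ and $\langle g,Yg\rangle$ have means $0$ and $-\langle v,Yv\rangle/(2N-1)$. Applying (F1) to them proves the second estimate.

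*The protocols.* List $B_1,A_1,\dots,B_L,A_L$ as $U_1,\dots,U_{2L}$, and define
$$\mu_j=U_{j-1}\cdots U_1\psi,\qquad M_j=U_j^\dagger\cdots U_{2L}^\dagger Z_0U_{2L}\cdots U_j.$$
The forward pass sends $\hat\mu_1=\mathcal R(\psi)$ and $\hat\mu_{j+1}=\mathcal R(U_j\hat\mu_j)$ for $j<2L$. By (1), Alice's estimate $\omega^{-4L}\langle\hat\mu_{2L},M_{2L}\hat\mu_{2L}\rangle$ is within $O(N^{-0.275})=o(\varepsilon)$ of $\mathcal L$. She reports it using $O(\log N)$ bits.

For the gradient, put $\hat\nu_{2L}=M_{2L}\hat\mu_{2L}$ and $\hat\nu_j=U_j^\dagger\mathcal R(\hat\nu_{j+1})$. This takes $2L-1$ further messages. The derivative along a generator $H$ of $U_j$ is
$$2\operatorname{Re}\langle M_j\mu_j,H\mu_j\rangle=\langle\mu_j,[M_j,H]\mu_j\rangle.$$
The owner of $U_j$ estimates it by $2\omega^{-4L}\operatorname{Re}\langle\hat\nu_j,H\hat\mu_j\rangle$.

Given $\hat\mu_j$, the vector $\hat\nu_j$ has the law of $\mathcal R^{4L-2j}(M_j\hat\mu_j)$. Also, $\hat\mu_j$ has the law of $\mathcal R^j(\mu_j)$. Apply the first part of (1) with $y=H\hat\mu_j$, and then the second with $Y=[M_j,H]$. The error is again $O(N^{-0.275})$. A union bound over the messages and the $2LP$ derivatives completes the proof. ∎

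### B.2 Proof of Lemma 2

**Step 1: estimating the trace of the corner.** Suppose the players hold arbitrary $a_j,b_j\in U(N-3)$, with product $W$ and $m\times m$ corner $G$. We show that Alice can estimate $\operatorname{Re}\operatorname{tr}G$ with success probability at least $0.6$. The error is at most $0.6$ if $m=1$, and at most $7\varepsilon_0$ if $m=2$.

Add three basis vectors $u_1,u_2,u_3$, on which all these matrices act trivially. Take $B_1=I$, and $A_j=a_j$, $B_{j+1}=b_j$ for $j\le t$. Alice chooses $A_L$ so that $M=A_L^\dagger Z_0A_L$ swaps $u_1$ with $e_m$ and $u_2$ with $u_3$. On the remaining $N-4$ dimensions, $M$ is a uniformly random traceless Hermitian involution $M'$, which we extend by zero.

Schur's lemma for the conjugation action on traceless matrices gives $\mathbb E|\langle x,M'y\rangle|^2=O(1/N)$ for fixed unit vectors $x,y$. Such terms are thus $o(1)$ with probability $1-o(1)$.

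For inference, take $\psi=(u_1+e_1)/\sqrt2$. Then $\mathcal L=\operatorname{Re}G_{11}+\frac12\langle We_1,M'We_1\rangle$, as required.

For gradients, write $D_{x,y}=xy^\dagger-yx^\dagger$ for orthonormal $x,y$. Let $J$ be a traceless Hermitian involution on $\{x,y\}^\perp$. The two generators $\frac12(D_{x,y}\pm iJ)$ have eigenvalues $\pm i/2$ and sum to $D_{x,y}$. Using two parameters, Alice thus learns the derivative along $D_{x,y}$ to error $2\varepsilon$. The derivative along $D$ is $2\operatorname{Re}\langle MW\psi,WD\psi\rangle$ at $A_1$, and $2\operatorname{Re}\langle MW\psi,DW\psi\rangle$ at $A_L$.

- If $m=1$, take $\psi=u_1$ and use $D_{e_1,u_1}$ at $A_1$. The derivative is $2\operatorname{Re}G_{11}$.
- If $m=2$, take $\psi=(u_1+u_2+e_1)/\sqrt3$. Use $D_{e_2,u_1}$ at $A_1$ and $D_{u_3,e_1}$ at $A_L$. The derivatives are $\frac23\operatorname{Re}(G_{22}+\langle M'We_1,We_2\rangle)$ and $\frac23\operatorname{Re}G_{11}$. They determine $\operatorname{Re}\operatorname{tr}G$ to error $6\varepsilon_0+o(1)$.

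**Step 2: hiding everything except the corner.** Now take an instance of Problem 3, with product $W$ and corner $G$. Let $T$ be a shared $m\times m$ matrix with $\|T\|\le0.9$. With $E$ the first $m$ columns of $I_n$, define the isometries
$$X=\begin{pmatrix}\sqrt{0.9}\,I\\0\\\sqrt{0.1}\,E\end{pmatrix},\qquad Y=\begin{pmatrix}T^\dagger/\sqrt{0.9}\\(0.9I-TT^\dagger/0.9)^{1/2}\\\sqrt{0.1}\,E\end{pmatrix}.$$
They satisfy $Y^\dagger(I_{2m}\oplus W)X=T+G/10$. The players pad their matrices with $I_{2m}$, complete $X$ and $Y$ to unitaries, and absorb these into the first and last factors. The resulting chain has dimension $N-3$ and corner $T+G/10$.

Next they randomize the chain as in [18]. Between each two consecutive factors they insert $R^\dagger R$, for a fresh shared Haar unitary $R$, and absorb one half into each neighbor. They also multiply the two ends by independent Haar elements of $I_m\oplus U(N-3-m)$. All factors but the last are now independent and Haar, and are independent of the product. The product is uniform in its double coset under this subgroup.

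This double coset is determined by the corner. Indeed, if two unitaries have equal corners, the blocks below the corners have equal Gram matrices. A left multiplication then makes their first $m$ columns equal, and a right multiplication makes the matrices equal.

The players run Step 1 on this chain. The law of Alice's estimate $\hat g$ depends only on $T+G/10$.

**Step 3: a smooth response.** We draw $T$ from a fixed smooth density supported in $\|T\|\le0.9$. For any measurable $\beta$ with $|\beta|\le1$, the convolution $G\mapsto\mathbb E_T\beta(T+G/10)$ then has derivatives of order at most three bounded by absolute constants.

Let $\Phi(G)$ be the mean of Alice's output sign. With $\bar\partial_{ij}=\partial/\partial\bar G_{ij}$, put $\mathcal D=\bar\partial_{11}$ for $m=1$ and $\mathcal D=\bar\partial_{11}\bar\partial_{22}-\bar\partial_{12}\bar\partial_{21}$ for $m=2$. We arrange that $|\mathcal D\Phi(0)|=\Omega(1)$.

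For $m=1$, let $T=T_1+T_2$, where $T_1$ is uniform on $[-0.8,0.8]$ and $T_2$ is independent, with a smooth density in the disc of radius $0.1$. Alice outputs the sign of $\hat g$. Let $\beta(x)$ be its mean when the corner is $x$. Then $\beta(x)\ge0.2$ for $\operatorname{Re}x\ge0.7$, and $\beta(x)\le-0.2$ for $\operatorname{Re}x\le-0.7$. Hence
$$\frac{\partial\Phi}{\partial\operatorname{Re}G}(0)=\frac1{16}\mathbb E\big[\beta(0.8+T_2)-\beta(-0.8+T_2)\big]\ge\frac1{40}.$$
Since $\Phi$ is real, $|\mathcal D\Phi(0)|\ge1/80$.

For $m=2$, Alice outputs a random sign with mean $\cos(\xi(\hat g-\operatorname{Re}\operatorname{tr}T))$. Here $\xi\ge1$ is a constant, and we set $\varepsilon_0=1/(14\xi)$. Let $\beta(x)$ be the mean of $e^{i\xi(\hat g-\operatorname{Re}\operatorname{tr}x)}$ when the corner is $x$. Then $\operatorname{Re}\beta\ge0.6\cos\frac12-0.4>0.1$, and
$$\Phi(G)=\operatorname{Re}\big[e^{i\xi\operatorname{Re}\operatorname{tr}G/10}\,\mathbb E_T\beta(T+G/10)\big].$$
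It follows that $\mathcal D\Phi(0)=-(\xi/20)^2\operatorname{Re}\mathbb E\beta(T)+O(\xi)$. A large absolute $\xi$ gives $|\mathcal D\Phi(0)|\ge1$.

**Step 4: correlation.** For Haar $W$, we have $\mathbb E\|G\|^j=O(n^{-j/2})$ for $j\le5$, and $\mathbb E|\det G|^2=\binom nm^{-1}$. Expand $\Phi$ to order $m$ at zero. The remainder contributes $O(n^{-m-1/2})$ to $\mathbb E[\Phi(G)\det G]$.

The law of $G$ is invariant under row and column phases. So the only contributing monomials are $\bar G_{11}$ if $m=1$, and $\bar G_{11}\bar G_{22}$ and $\bar G_{12}\bar G_{21}$ if $m=2$. Swapping the columns shows that the last two have opposite correlations with $\det G$. Therefore
$$\mathbb E[\Phi(G)\det G]=\frac{\mathcal D\Phi(0)}{m!\binom nm}+O(n^{-m-1/2}).$$
Its modulus exceeds $n^{-3}$ for large $n$. ∎

### B.3 Estimates for a single layer

From now on $t\le n^{0.01}$, which holds when $L\le N^{0.01}$. Fix
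$$\delta=n^{-0.2},\qquad\eta=n^{-0.17},\qquad d=\lceil n^{0.45}\rceil,\qquad q=n^{0.02},\qquad r=n^{1.02}.$$

The first lemma constructs the exposed subspace. Removing atypical directions one at a time is an idea used in density restoration [19] and in the Gaussian decompositions of [20, 6].

**Lemma 4.** *For every probability measure $\nu$ on $U(n)$, there are a set $\mathcal B$ of Haar measure at most $e^{-n^{1.04}}$ and projectors $\Pi(b)$, of rank at most $d$ for $b\notin\mathcal B$, with the following property. For every unit vector $x$ and every projector $Y$ of rank at most $d$,*
$$\big\|\,\|Yb(I-\Pi(b))x\|\,\big\|_{L^q(\nu)}\le2\delta.\tag{2}$$

*Proof.* Start with $\Pi\equiv0$ and $\mathcal B=\emptyset$. Suppose that for some $(Y,x)$ the set $\{b:\|Yb(I-\Pi(b))x\|>\delta\}$ has $\nu$-measure greater than $\delta^q$. For each $b$ in this set, add $x$ to the range of $\Pi(b)$. If the rank reaches $d$, put $b$ in $\mathcal B$ and set $\Pi(b)=I$. Repeat while such a pair exists.

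Each $b$ is updated at most $d$ times, so there are at most $d\delta^{-q}$ rounds. At termination the $q$th moment in (2) is at most $2\delta^q$.

Every $b\in\mathcal B$ was updated in some $d$ rounds, with pairs $(Y_1,x_1),\dots,(Y_d,x_d)$. The Gram–Schmidt orthonormalization $x_1',\dots,x_d'$ then satisfies $\|Y_ibx_i'\|>\delta$ for all $i$.

Fix these rounds and let $b$ be Haar. Given the earlier images, $bx_i'$ is a uniform unit vector in a subspace of dimension at least $n/2$. So $\|Y_ibx_i'\|$ has conditional mean at most $\sqrt{2d/n}\le\delta/2$. By (F1) and a union bound over the choice of rounds, $\mathcal B$ has Haar measure at most
$$\big(d\delta^{-q}\cdot2e^{-n^{0.6}/K}\big)^d\le e^{-n^{1.04}}.\qquad∎$$

We always take the first violating pair in a fixed countable dense family. This suffices for (2) by continuity, and makes the construction measurable in any parameters of $\nu$. The unexposed part of a layer is
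$$S(a,b)=\rho(b)\big(I-\rho(\Pi(b))\big)\rho(a).$$

**Lemma 5.** *Let $(b,v)$ be any random pair with $b\sim\nu$ and $v\in V$. Let $a$ be an independent Haar unitary.*

*i) $\big\|\,\|\mathbb E_{b,v}S(a,b)v\|\,\big\|_{L^r(a)}\le\eta\,(\mathbb E\|v\|^2)^{1/2}$.*

*ii) If $\|v\|\le1$ and $Y$ is a projector of rank at most $d$, then*
$$\big\|(\mathbb E_{b,v}\|\rho(Y)S(a,b)v\|^q)^{1/q}\big\|_{L^r(a)}\le\eta.$$

*Proof.* Both inner expressions are seminorms of $\rho(a)$. By (F3), we may replace $a$ by a Gaussian matrix $X$ at the cost of a factor $3$. Put $J=b(I-\Pi(b))$.

For $m=2$ we first decouple the two copies of $X$. Let $X'$ be an independent copy. Since $\mathbb E[X'\otimes X']=0$, Jensen's inequality lets us replace $X\otimes X$ by $X\otimes X-X'\otimes X'$. Rotating $(X,X')$ by $45^\circ$ shows that this has the law of $X\otimes X'+X'\otimes X$. Moreover,
$$(b\otimes b)(I-\Pi\otimes\Pi)=J\otimes b+b\Pi\otimes J.$$
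We obtain four terms. Up to exchanging the tensor factors or $X$ and $X'$, each has the form $(JX\otimes I)w$, where $w$ does not depend on $X$ and $\|w\|\le\|X'\|\|v\|$. By (F2), $\|X'\|$ has $L^r$ norm $O(n^{0.01})$. In (ii), we discard the projector on the factor that does not contain $J$.

Condition on $X'$ and rescale $w$. It now suffices to bound by $O(\delta n^{0.01})$ the $L^r$ norms of
$$\mathcal N_1(X)=\|\mathbb E(JX\otimes I)w\|\quad\text{when }\mathbb E\|w\|^2\le1,$$
$$\mathcal N_2(X)=\big(\mathbb E\|(YJX\otimes I)w\|^q\big)^{1/q}\quad\text{when }\|w\|\le1,$$
because $O(\delta n^{0.02})\le\eta$. For $m=1$ the second tensor factor is absent. By (F2), it is enough to show that $\mathcal N_i(X)\le2\delta\|X\|_F$ and $\mathbb E_X\mathcal N_i\le2\delta$.

Apply (2) to the columns of $X$ and use the triangle inequality in $L^{q/2}$. This gives
$$\big\|\,\|YJX\|_F\big\|_{L^q(\nu)}\le2\delta\|X\|_F,\tag{3}$$
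so $\mathcal N_2(X)\le2\delta\|X\|_F$. For a unit vector $y=\sum_ly_l\otimes e_l$, Cauchy–Schwarz and the rank-one case of (3) give
$$|\mathbb E\langle y,(JX\otimes I)w\rangle|^2\le\sum_l\mathbb E\|y_l^\dagger JX\|^2\le4\delta^2\|X\|_F^2.$$
Thus $\mathcal N_1(X)\le2\delta\|X\|_F$.

For the means, let $J_i$ be the $i$th row of $J$. By (2) and Cauchy–Schwarz, $\|\mathbb E[\chi J_i]\|\le2\delta\|\chi\|_2$ for every scalar random variable $\chi$. Applying this to each coordinate of $w$ gives
$$\mathbb E_X\mathcal N_1^2=\frac1n\sum_{i=1}^n\|\mathbb E[J_i^T\otimes w]\|^2\le4\delta^2.$$

Finally, fix $(b,w)$. The seminorm $\|(YJX\otimes I)w\|$ is at most $\|X\|_F$ and has second moment at most $d/n$. By (F2), its $L^q$ norm is at most $\sqrt{d/n}+K\sqrt{q/n}\le\delta$. Fubini's theorem and Jensen's inequality give $\mathbb E_X\mathcal N_2\le\delta$. ∎

The next estimate is the source of the leading constant.

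**Lemma 6.** *Let $Y,Y'$ be projectors of rank at most $d$, let $a$ be Haar, and put $\lambda=\|\rho(YaY')\|$.*

*i) If $n\le p\le n^2$, then $\mathbb E\lambda^p\le(3n/p)^{mn}$.*

*ii) If $p\ge d$, then $\|\lambda\|_p\le K_0\sqrt{p/n}$ for an absolute constant $K_0$.*

*Proof.* Part (ii) follows from $\lambda\le\|YaY'\|$, (F3) for $m=1$, and (F2).

For (i), we may assume that $Y'$ has rank at least $m$. Take a $1/p$-net of the orthonormal $m$-tuples in its range, of size at most $(3p)^{2md}$. Approximating the top right singular vectors shows that
$$\lambda\le\max_{(x_i)\text{ in the net}}\ \prod_{i\le m}\big(\|Yax_i\|+1/p\big).$$
For $0\le x\le1$, we have $(x+1/p)^p\le e\cdot e^{-p(1-x^2)/2}$.

Given the earlier images, $ax_i$ is uniform on the unit sphere of a subspace of dimension $n'=n-i+1$. Hence $1-\|Yax_i\|^2$ stochastically dominates a $\mathrm{Beta}(n'-d,d)$ variable. The conditional expectation of $e^{-p(1-\|Yax_i\|^2)/2}$ is therefore at most
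$$\frac{(n'-1)!}{(n'-d-1)!\,(d-1)!}\int_0^\infty y^{n'-d-1}e^{-py/2}\,dy\le(2n/p)^{n'-d}.$$
Summing over the net gives $\mathbb E\lambda^p\le(2n/p)^{mn}e^{O(d\ln n)}\le(3n/p)^{mn}$. ∎

### B.4 The correlation bound

Here $a=(a_1,\dots,a_t)$ and $b=(b_1,\dots,b_t)$. Unmarked expectations are with respect to Haar measure.

**Lemma 7.** *Let $p\ge d$ and $n^{-0.12}\le\zeta<1$ be such that $\|\lambda\|_p\le\zeta$ for all $Y,Y'$ in Lemma 6. Let $0\le k\le r$ and $8^Q\le n^t$. Suppose that:*

- *$0\le f(a)\le e^k$ and $0\le g(b)\le e^r$, with $\mathbb Ef\le1$ and $\mathbb Eg\le1$;*
- *$h(a,b)$ is a sum of at most $8^Q$ products $\alpha(a)\beta(b)$ with $|\alpha|,|\beta|\le1$;*
- *$\mathbb E[fg|h|]\le1$ and $|\mathbb E[fgh\det G]|\ge n^{-4}$.*

*Then*
$$k\ge p\ln\frac1\zeta\cdot\Big(t-\frac{20Q}{\log n}\Big)-10p\ln n.\tag{4}$$

*Proof.* Replace $g$ by $g'=g+1-\mathbb Eg$ and $h$ by $hg/g'$, with $0/0=0$. We may thus assume that $g\le2e^r$ is the density of a probability measure $\nu$.

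For each $j$, apply Lemma 4 to the conditional law of $b_j$ given $b_{>j}$. This gives a projector $\Pi_j$ that depends only on $b_{\ge j}$, and a corresponding operator $S_j=S(a_j,b_j)$. Call $b_j$ *bad* if it lies in the corresponding set $\mathcal B$. For $z\in\mathbb C$, define
$$v_0=\mathbf e,\qquad v_j=\big(\rho(b_j\Pi_ja_j)+zS_j\big)v_{j-1},\qquad c(z)=\mathbb E\big[fgh\,\langle\mathbf e,v_t\rangle\big].$$
Then $c$ is a polynomial, and $c(1)=\mathbb E[fgh\det G]$.

**The outer circle.** Let $|z|=n^{0.15}$, and fix one product $\alpha\beta$ in $h$. Put $\psi_j=\mathbb E_\nu[\beta v_j\mid b_{>j}]$, which depends only on $a_{\le j}$ and $b_{>j}$. Since $\Pi_j$ depends only on $b_{\ge j}$,
$$\psi_j=\mathbb E_\nu\big[(\rho(b_j\Pi_ja_j)+zS_j)\psi_{j-1}\mid b_{>j}\big].$$
The first operator is a contraction, and $\psi_{j-1}$ does not depend on $a_j$. For fixed $a_{<j}$ and $b_{>j}$, Lemma 5(i) therefore gives
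$$\|\psi_j\|_{L^r(a_j)}\le(1+|z|\eta)\,\mathbb E_\nu\big[\|\psi_{j-1}\|^2\mid b_{>j}\big]^{1/2}.$$
We iterate this as in the usual tensorization of hypercontractivity. By (F4),
$$\big\|\|\psi_j\|_{L^2(\nu)}\big\|_{L^r(a)}\le(1+n^{-0.02})\,\big\|\|\psi_{j-1}\|_{L^2(\nu)}\big\|_{L^r(a)}.$$
Since $\|\psi_0\|\le1$, we get $\|\psi_t\|_{L^r(a)}\le e$. The product $\alpha\beta$ thus contributes at most
$$\mathbb E[f\|\psi_t\|]\le\big(\mathbb E[f\|\psi_t\|^r]\big)^{1/r}\le e^2.$$
Summing over the products,
$$|c(z)|\le e^28^Q\qquad\text{for }|z|=n^{0.15}.\tag{5}$$

**Amplitude rarely returns to an exposed subspace.** Now fix $z$ with $|z|=\zeta$. Then $\zeta\|v_{j-1}\|\le\|v_j\|\le\|v_{j-1}\|$. For $j\ge2$, let $\Gamma_j=0$ if $b_j$ is bad, and otherwise let
$$\Gamma_j=\|\rho(\Pi_ja_j)S_{j-1}v_{j-2}\|\,/\,\|v_{j-2}\|.$$

Fix $b_{\ge j}$ with $b_j$ not bad, and fix all $a_i$ with $i\ne j-1$. The projector $Y=a_j^\dagger\Pi_ja_j$ is then fixed. The random pair $(b_{j-1},v_{j-2}/\|v_{j-2}\|)$ does not depend on $a_{j-1}$, so Lemma 5(ii) applies. Integrating the fixed variables with (F4) gives $\|\|\Gamma_j\|_{L^q(\nu)}\|_{L^r(a)}\le\eta$. By Hölder's inequality,
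$$\mathbb E[fg\Gamma_j^q]\le\big(\mathbb E[f\|\Gamma_j\|_{L^q(\nu)}^r]\big)^{q/r}\le(e\eta)^q.$$

Let $\mathcal G$ be the event that no $b_j$ is bad and that $\Gamma_j\le e^2\eta$ for all $j\ge2$. Markov's inequality and Lemma 4 give
$$\mathbb E[fg\mathbf 1_{\mathcal G^c}]\le(t-1)e^{-q}+2te^re^{-n^{1.04}}\le te^{-q}.$$
The complement of $\mathcal G$ therefore contributes at most $8^Qte^{-q}\le\zeta^t$ to $|c(z)|$, because $t\ln n=o(q)$.

**The inner circle.** The exposed and unexposed parts of $v_j$ have norms
$$x_j=\|\rho(\Pi_ja_j)v_{j-1}\|,\qquad y_j=\zeta\|S_jv_{j-1}\|.$$
For $j\ge2$, put $\lambda_j=\|\rho(\Pi_ja_jb_{j-1}\Pi_{j-1})\|$. On $\mathcal G$ we have $\Gamma_j\le e^2\eta\le\zeta/t^2$. Splitting $v_{j-1}$ into its two parts and using $\zeta\|v_{j-2}\|\le\|v_{j-1}\|$ gives
$$x_j\le\lambda_jx_{j-1}+\frac\zeta{t^2}(x_{j-1}+y_{j-1}),\qquad y_j\le\zeta(x_{j-1}+y_{j-1}).$$
Hence $w_j=x_j+y_j/t$ satisfies $w_j\le(1+2/t)\max(\lambda_j,\zeta)\,w_{j-1}$. Since $w_1\le2$, on $\mathcal G$ we obtain
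$$\|v_t\|\le tw_t\le2e^2t\,\Lambda,\qquad\Lambda=\prod_{j=2}^t\max(\lambda_j,\zeta).$$

Fix $b$ with no bad coordinate. Each $\lambda_j$ depends only on $a_j$. It has the form in Lemma 6, with $Y=\Pi_j$ and $Y'=b_{j-1}\Pi_{j-1}b_{j-1}^\dagger$. Independence gives $\mathbb E_a\Lambda^p\le(2\zeta^p)^{t-1}$. Using $\mathbb E[fg|h|]\le1$ and Hölder's inequality,
$$\mathbb E[fg|h|\mathbf 1_{\mathcal G}\Lambda]\le\big(8^Qe^k(2\zeta^p)^{t-1}\big)^{1/p}\le2e^{k/p}\zeta^{t-1}.$$
The last step uses $8^Q2^t\le2^p$. Adding the contribution of $\mathcal G^c$,
$$|c(z)|\le ne^{k/p}\zeta^t\qquad\text{for }|z|=\zeta.\tag{6}$$

**Interpolation.** Apply (F5) to (5) and (6), with $\gamma=\ln(1/\zeta)/(0.15\ln n)\le1$. Since $|c(1)|\ge n^{-4}$,
$$-8\ln n\le\ln n+\frac kp-t\ln\frac1\zeta+2+\frac{20Q}{\log n}\ln\frac1\zeta.$$
Rearranging proves (4). ∎

### B.5 Proof of Lemma 3

We may assume that $C\le r/2$ and $Q\le L\log N/21$, since otherwise there is nothing to prove. In particular, $8^Q\le n^t$.

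*Choosing a transcript.* Fix the shared randomness so that the correlation remains at least $n^{-3}$, and append the output sign to the classical transcript. There are at most $2^{C+1}$ transcripts $\tau$. Let $\pi_\tau(a,b)$ be their probabilities, so that $\sum_\tau|\mathbb E[\pi_\tau\det G]|\ge n^{-3}$.

Transcripts with $\mathbb E\pi_\tau<2^{-C-2}n^{-3}$ contribute at most $n^{-3}/2$ to this sum. For one of the others, the density $\pi=\pi_\tau/\mathbb E\pi_\tau$ therefore satisfies
$$|\mathbb E[\pi\det G]|\ge\tfrac12n^{-3},\qquad\pi\le e^{2k}n^{-5},\qquad\text{where }e^{2k}=2^{C+2}n^8.$$
Note that $2k\le r$.

*Factoring its density.* We use the Yao–Kremer decomposition [21]. Purify the local operations. With $\tau$ fixed, each local step is a contraction, and sending a qubit at most doubles the number of product terms in the unnormalized state. The final state is thus a sum of at most $2^Q$ terms $\phi_i(a)\otimes\chi_i(b)$, with factors of norm at most one.

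Taking Gram matrices gives $\pi=\operatorname{tr}(E_A(a)E_B(b))$ for positive semidefinite matrices $E_A,E_B$. Restrict to the support of $\Sigma=\mathbb EE_A$, which has some dimension $D\le2^Q$. Conjugate $E_A$ by $\Sigma^{-1/2}$ and $E_B$ by $\Sigma^{1/2}$, so that $\mathbb EE_A=I$. Define
$$f_0=\frac{\operatorname{tr}E_A}D,\qquad g_0=\operatorname{tr}E_B,\qquad h=D\sum_{i,j}\frac{(E_A)_{ij}}{\operatorname{tr}E_A}\cdot\frac{(E_B)_{ji}}{\operatorname{tr}E_B}.$$
Then $\pi=f_0g_0h$ almost everywhere, $\mathbb Ef_0=\mathbb Eg_0=1$, and $g_0=\mathbb E_a\pi\le e^{2k}$. Also, $h$ is a sum of $D^3\le8^Q$ products of functions bounded by one.

*One of the two densities is at most $e^k$.* By Markov's inequality and independence, each of the sets $\{f_0>e^{2k}\}$ and $\{f_0>e^k,\ g_0>e^k\}$ has Haar measure at most $e^{-2k}$. Together they contribute at most $2n^{-5}$ to the correlation. Hence one of the two remaining rectangles,
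$$\{f_0\le e^k\}\qquad\text{and}\qquad\{e^k<f_0\le e^{2k},\ g_0\le e^k\},$$
contributes at least $n^{-4}$ in modulus.

In the first case, Lemma 7 applies to the restrictions of $f_0$ and $g_0$. In the second case it applies with the players exchanged, since $W^\dagger=a_1^\dagger b_1^\dagger\cdots a_t^\dagger b_t^\dagger$ is a chain of the same form with corner $G^\dagger$. Either way, for all $p,\zeta$ allowed in Lemma 7,
$$C\ln2\ge2p\ln\frac1\zeta\cdot\Big(L-1-\frac{21Q}{\log N}\Big)-20p\ln n-O(\ln n).\tag{7}$$

*Part (i).* Let $\ell=L/\log N=2^\kappa$. The claim is trivial if $\ell<6$. Otherwise take $p=n\ell$ and $\zeta=(3/\ell)^{m/\ell}\in(\frac12,1)$, which are allowed by Lemma 6(i). Then $p\ln(1/\zeta)=mn\ln(\ell/3)$ and $p\ln n\le nL$. So (7) becomes
$$C\ge2mn(\kappa-\log3)\Big(L-1-\frac{21Q}{\log N}\Big)-O(NL).$$
Since $N-n\le7$ and $\kappa\le\min(L,N)$, this is the claimed bound.

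*Part (ii).* Here $L-1-21Q/\log N\ge L/2$. Take $\zeta=\frac12n^{-20/L}$ and $p=\zeta^2n/K_0^2$. Since $L\ge200$, these are allowed by Lemma 6(ii). The first term on the right of (7) is at least $pL\ln2+20p\ln n$. Therefore
$$C\ge pL-O(\ln n)=\Omega(LN^{1-40/L}).\qquad∎$$
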